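# Best-Fitting Ensembles and a Curse of Dimensionality in Algorithm Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure what a strategic Sender can gain against an algorithm that plays the best-fitting weighted vote of $k$ hyperplanes on $n$-dimensional offers. We consider games with two states, two actions and payoffs affine in the offer, in which an informed Receiver strictly prefers to match the state. The Sender's gain over the rational benchmark is $O(k^{-1/(n+1)})$. For each $n\ge14$, one such game allows a gain of at least $c\min\{k^{-1/(n-13)},1/\log 2k\}$ for every $k$. There, for fixed $n$ and small $\varepsilon$, best fit needs $\varepsilon^{-n+O(1)}$ hyperplanes to hold the gain to $\varepsilon$, while a greedy algorithm needs $O(1/\varepsilon)$. The proof rests on a nearly sharp bound on the cost of removing one unit from a one-hidden-layer threshold network.

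## 1. Introduction

How large must a class of decision rules be before it is safe to play the best rule in the class? When the data come from a strategic opponent, she can choose them so that the best rule makes a mistake from which she profits.

Building on Rubinstein (1993), Cho and Libgober (2021) describe this as a *horse race*. Whatever number of price thresholds a buyer is allowed, some seller profits from a strategy that calls for one more. Their way out is a boosting algorithm that keeps adding hyperplanes to a weighted vote. It reaches rational play against finitely supported strategies with strict best replies, but the vote has no fixed size. Neither result says what is lost by fixing a large budget of $k$ hyperplanes and using it optimally.

Consider a platform that screens contracts with $n$ terms. A seller can occupy the platform's hyperplanes with an intricate pattern of harmless offers, and then slip a bad offer past it. This works as long as catching the bad offer is worth less than the last hyperplane spent on the pattern. Since $k$ hyperplanes share a bounded total stake, one might expect the last to be worth about $1/k$.

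We show that it can be worth about $k^{-1/n}$. For fixed $n\ge14$ and large $k$, we construct a vote of $k$ hyperplanes from which every vote of $k-1$ hyperplanes differs with probability of order at least $k^{-1/(n-13)}$. The smaller vote may use entirely new hyperplanes and arbitrary real weights. A packing argument shows that no construction exceeds order $k^{-1/(n+1)}$.

The same two rates bound the seller's worst-case gain in the two-state affine games that we study. The weakness comes from optimizing at a known size. A greedy algorithm with the same budget concedes only $O(1/k)$ in these games, in every dimension.

Cho and Libgober's case for building strategies endogenously thus has a quantitative form. Replacing that construction by exact optimization over a fixed class of ensembles can require exponentially many more hyperplanes.

## 2. Environment

### 2.1. Stage Games

A state $\theta\in\{L,H\}$ is drawn from an interior prior $\pi$. The Sender commits to a strategy $\sigma:\{L,H\}\to\Delta(\mathcal P)$, where $\mathcal P\subset\mathbb R^n$ is compact and convex with nonempty interior. The Receiver sees the offer $p$ and accepts ($a=1$) or rejects ($a=-1$). Payoffs are $u(\theta,p,a)$ for the Sender and $v(\theta,p,a)$ for the Receiver. Write $w(\theta,p)=v(\theta,p,1)-v(\theta,p,-1)$.

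**Definition 1.** *The game is regular with gap $\zeta>0$ if $u$ and $v$ are affine in $p$, $|u|\le1$, and both $w(H,p)$ and $-w(L,p)$ lie in $[\zeta,1]$ for all $p$.*

Let $U(\sigma,h)$ and $V(\sigma,h)$ be the expected payoffs when the Receiver uses the rule $h$. The rational benchmark $U^R$ is the supremum of $U(\sigma,h)$ over pairs in which $h$ is an unrestricted best reply to $\sigma$.

### 2.2. Running Example: A Dealer Who Can Go Short

An asset has quality $\theta\in\{-1,1\}$, each value equally likely, and $\mathcal P=[0,1]^n$. Rejection pays both players zero. Acceptance pays
$$v(\theta,p,1)=\theta,\qquad u(\theta,p,1)=\theta(1-2p_1).$$
The first term of the offer is the dealer's own position, from long ($p_1=0$) to short ($p_1=1$). The other terms are fine print. The game is regular with $\zeta=1$.

A rational Receiver accepts only if $\mathbb E[\theta\mid p]\ge0$, so against him $U\le V\le1/2$. Revealing the state with $p_1=0$ gives both players $1/2$. Hence $U^R=1/2$. Against an arbitrary rule $U+V\le1$, so any gain above $1/2$ comes at the Receiver's expense.

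### 2.3. Algorithm Game

The Sender fixes $\sigma$, and the stage game is repeated with independent draws. An algorithm $\tau$ maps past offers and states to the current rule. The Sender's payoff $\mathcal U(\sigma,\tau)$ is the limit superior of her expected average payoff.

## 3. Algorithm Desiderata

### 3.1. Limited Exploitation

**Definition 2.** *The exploitation premium of $\tau$ is $\mathcal E(\tau)=\sup_\sigma\mathcal U(\sigma,\tau)-U^R$.*

We want a premium close to zero, so that the Sender's best reply to the algorithm earns about what she would earn against a rational Receiver.

### 3.2. Computational Constraints

Let $\mathcal H_k$ be the set of rules that accept exactly when
$$\alpha_0+\sum_{i=1}^k\alpha_i\mathbf 1[\ell_i(p)\ge0]>0,$$
for some real $\alpha_i$ and affine $\ell_i$. These are Cho and Libgober's ensembles with at most $k$ nonconstant members. Equivalently, they are threshold networks with $k$ hidden units. The class is closed under negation and affine changes of coordinates.

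An *override* of $h$ imposes one action on a halfspace and leaves $h$ unchanged elsewhere. An override of a rule in $\mathcal H_k$ lies in $\mathcal H_{k+1}$, since the new halfspace can be given a large weight.

We compare three algorithms, each of which plays only rules in $\mathcal H_k$. Ties may be broken in any measurable way.

- **Best fit**, $\tau_k$, maximizes the Receiver's empirical payoff over $\mathcal H_k$.
- **Greedy** starts from the best fit in $\mathcal H_1$. It repeatedly applies the best override while this raises the average empirical payoff by more than $1/k$.
- **Rotation** plays the best fit in $\mathcal H_j$, with $j$ cycling through $1,\dots,k$ over time.

Greedy makes at most $k-1$ overrides because $|w|\le1$. Each is found by fitting a single hyperplane to the offers currently accepted, or to those currently rejected.

## 4. Statements of the Main Results

Put
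$$\varepsilon_{n,k}=\min\{k^{-1/(n-13)},\ 1/\log 2k\}.$$
Below, $c$ denotes a positive absolute constant.

**Theorem 1.**

*(a) In every regular game, $0\le\mathcal E(\tau_k)\le(64/\zeta)\,k^{-1/(n+1)}$.*

*(b) In the running example with $n\ge14$, $\mathcal E(\tau_k)\ge c\,\varepsilon_{n,k}$ for every $k\ge1$. The Sender can secure this gain with a finitely supported strategy whose offers reveal the state.*

The source of these rates is the value of the last hyperplane.

**Theorem 2.** *Let $k\ge1$.*

*(a) For every distribution $\nu$ on $\mathbb R^n$ and every $h\in\mathcal H_{k+1}$, some $h'\in\mathcal H_k$ has $\nu(h'\ne h)\le16k^{-1/(n+1)}$.*

*(b) If $n\ge14$, there are a finitely supported $\nu$ and a rule $h^*\in\mathcal H_k$, all of whose hyperplanes pass through the origin, such that*
$$\nu(h\ne h^*)\ge c\,\varepsilon_{n,k}\qquad\text{for every }h\in\mathcal H_{k-1}.$$

The other two algorithms are unaffected by dimension.

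**Proposition 1.** *In every regular game, the premiums of Greedy and Rotation lie in $[0,\,4/(\zeta k)]$.*

Fix $n\ge14$ in the running example. For small $\varepsilon$, the least budget at which best fit has premium at most $\varepsilon$ lies between $(c/\varepsilon)^{n-13}$ and $\lceil(64/\varepsilon)^{n+1}\rceil$. Greedy needs at most $\lceil4/\varepsilon\rceil$. If instead $n$ grows and $k=2^{n-13}$, best fit concedes at least $c/n$, while Greedy concedes at most $2^{15-n}$.

## 5. Application to the Running Example

We deduce Theorem 1(b) from Theorem 2(b). The dealer uses three kinds of offers. *Decoys* occupy all the hyperplanes. *Guards* are good offers that the Receiver cannot afford to reject. *Baits* are bad offers that he has no hyperplane left to separate from the guards.

*Proof of Theorem 1(b).* Take $h^*$ and $\nu$ from Theorem 2(b), with error bound $\varepsilon\le1/2$. Put $b=\varepsilon/4$, $\iota=b/100$ and $M=100kn$.

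After a rotation, and a negation if necessary, $h^*$ accepts on an open cone containing the first coordinate vector. In this cone choose $q_1,\dots,q_M$ with first coordinate $1$ and other coordinates in $[-1/4,1/4]$, any $n$ of them linearly independent. Let $o=(\iota,1/2,\dots,1/2)$. Guard $l$ is $o+\iota q_l$, and bait $l$ is $o+(1-\iota)q_l$.

Choose a ball $B$ around $o$, of radius less than $\iota$, such that no hyperplane meeting $B$ meets $n$ of the guard–bait segments. Such a ball exists. Otherwise a limiting hyperplane would contain $o$ and $n$ independent directions. Shrink and translate $(\nu,h^*)$ so that the origin moves to $o$ and $\nu$ is supported in $B$. Then $h^*$ accepts all guards and baits.

The Sender plays as follows.

- In state $1$, with probability $1/2$ she draws a decoy from $\nu(\cdot\mid h^*=1)$. Otherwise she draws a uniform guard.
- In state $-1$, with probability $1-b$ she draws a decoy from $\nu(\cdot\mid h^*=-1)$. Otherwise she draws a uniform bait.

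The Receiver earns $1/2-\mathbb P(h(p)\ne\theta)$. The support is finite, so almost surely best fit eventually plays only rules that are exactly optimal in $\mathcal H_k$. Let $h$ be such a rule. Let $x$ be its probability of erring on a decoy or guard, and $y$ the fraction of baits it accepts. Comparison with $h^*$ gives
$$x+by/2\le b/2.$$

The law of offers dominates $\nu/4$, so $\nu(h\ne h^*)\le4x\le2b<\varepsilon$. Hence all $k$ hyperplanes of $h$ meet $B$, since otherwise $h$ would agree on $B$ with a rule in $\mathcal H_{k-1}$. They therefore separate at most $kn=M/100$ guards from their baits.

The fraction of rejected guards is at most $4x$, so $y\ge0.99-4x$. Combining the two inequalities gives $x\le b/150$ and $y\ge0.98$. Decoys and guards have $p_1\le2\iota$, and baits have $p_1=1$. Therefore
$$U(\sigma,h)\ge\tfrac12-x-4\iota+\tfrac{by}{2}\ge\tfrac12+\tfrac{\varepsilon}{10}.\qquad\square$$

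## 6. Overview of the Proofs of the Main Results

### 6.1. Upper Bounds

By duality, the Sender's gain is at most a constant times the Receiver's gain from his best override. A best-fitting rule can make room for an override by merging its two closest hyperplanes. Appendix A gives the details.

### 6.2. A Missing Hyperplane

Consider a sum of $k$ halfspace indicators whose slopes are $\delta$-separated. In $d$ dimensions one can take $\delta=k^{-1/d}$. Lemma 2 in Appendix B shows that a shorter sum cannot track its *numerical values* to precision about $k^{-2}$, except by failing on a set of measure at least a constant times $\delta$.

### 6.3. From Signs to Values

A classifier needs to match only signs. To force it to match values, we add two *rulers*, families of unit-weight hyperplanes that offset the sum to zero. We also add a *gauge* of $O(\log k)$ hyperplanes, which forces the offset to be accurate.

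The rulers need order $k$ hyperplanes, and any one of these would be cheap to drop. We therefore split the unit-weight hyperplanes into three groups that exchange roles. In each test, one group forms the sum and the other two serve as rulers. Every unit-weight hyperplane is then protected by Lemma 2.

Finally, we place the groups of coordinates at widely separated random scales. This forces each competing hyperplane to read only one group at a time. Appendix C carries this out.

## 7. Conclusion

### 7.1. Literature

The model and the horse race are due to Cho and Libgober (2021), and the use of decoy offers goes back to Rubinstein (1993). Their constructions use scalar prices near the buyer's indifference point. Ours keeps the Receiver's preferences uniformly strict.

The closest work on the value of additional units is Błasiok, Gopalan, Hu, Kalai and Nakkiran (2024). For a fixed distribution, they show that loss-minimizing networks are multicalibrated at all but a few "unlucky" sizes, and they prove lower bounds for juntas. Our analysis of Rotation uses their telescoping argument. Theorem 2 concerns how unlucky a prescribed size can be when an opponent chooses the distribution.

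Merging nearby units at cost $k^{-1/n}$ appears in Freeman and Bruna (2017) for ReLU networks. Theorem 2(a) combines that idea with Haussler's (1995) packing bound. Our contribution is the nearly matching lower bound.

Şimşek, Bendjeddou, Gerstner and Brea (2023) study narrower approximations of networks with orthonormal units, which requires $k\le n$. Kane and Williams (2016) give an average-case size hierarchy for depth-two threshold circuits on the Boolean cube, with a polynomial gap between the sizes. For a gap of one unit in fixed dimension, we know of no earlier lower bound above the elementary order $1/k$.

Greedy is the list-update algorithm of Globus-Harris, Kearns and Roth (2022) and Tosh and Hsu (2022). Lemma 1 is in the spirit of the swap-regret bounds of Deng, Schneider and Sivan (2019) and Lin and Chen (2024). Our ruler argument borrows from the linearity test of Blum, Luby and Rubinfeld (1993). The gauge uses the classical device of forcing large threshold weights by chains of inequalities; see Håstad (1994).

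### 7.2. Discussion of Model Assumptions

**Known size.** The lower bound concerns best fit at a size that the Sender knows. By Proposition 1, it does not extend to all algorithms with the same budget.

**Precise offers.** The decoys use very fine differences between offers. We claim no robustness to implementation noise of a fixed size.

**Regularity.** The upper bounds on premiums use two states, affine payoffs and a positive gap. Theorem 2 involves no game.

### 7.3. Final Remarks

We have located the exponent of the required budget between $n-13$ and $n+1$. Its exact value remains open, and for $n\le14$ we obtain no lower bound above order $1/k$. We also do not know whether the term $1/\log 2k$ can be removed.

## A. Proofs of the Upper Bounds

Let $G(\sigma,h)$ be the supremum of the Receiver's gain from an override of $h$.

**Lemma 1.** *In a regular game, $U(\sigma,h)\le U^R+(4/\zeta)G(\sigma,h)$. Moreover, $U^R$ is approached by strategies with at most two offers and strict best replies.*

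*Proof.* We use concavification (Kamenica and Gentzkow, 2011). For a posterior $q$, let $\hat u(q)$ be the supremum of $\mathbb E_q u(\theta,p,a)$ over pairs in which $a$ is the strict best reply at $(q,p)$. Let $q\mapsto\mathbb E_q\phi_\theta$ support the concave envelope of $\hat u$ at $\pi$. Then $\phi_L,\phi_H\ge-1$.

A weak best reply becomes strict after an arbitrarily small change in $q$. Hence
$$\mathbb E_q[u(\theta,p,a)-\phi_\theta]\le0\quad\text{whenever $a$ is a best reply at }(q,p).\tag{A.1}$$
Averaging gives $U^R\le\mathbb E_\pi\phi_\theta$. Conversely, the envelope is approached by splitting $\pi$ into two posteriors, and strictness lets us perturb their offers to be distinct. So $U^R=\mathbb E_\pi\phi_\theta$, and the second claim follows.

Let $\theta_a$ be the state in which $a$ is the wrong action, and define
$$\lambda_a(p)=\frac{(u(\theta_a,p,a)-\phi_{\theta_a})^+}{|w(\theta_a,p)|}\in[0,2/\zeta].$$
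We claim that
$$u(\theta,p,a)\le\phi_\theta-a\lambda_a(p)w(\theta,p).$$
For $\theta=\theta_a$ this holds by definition. For the other state, apply (A.1) at the belief certain of that state if $\lambda_a(p)=0$, and at the indifference belief otherwise.

Taking expectations gives
$$U(\sigma,h)-U^R\le\sum_a\int_0^{2/\zeta}\mathbb E\big[-a\,w(\theta,p)\,\mathbf 1\{h(p)=a,\ \lambda_a(p)>s\}\big]\,ds.$$
Since payoffs are affine, $\{\lambda_a>s\}$ is the intersection of $\mathcal P$ with a halfspace. The integrand is the gain from imposing $-a$ there, so it is at most $G(\sigma,h)$. $\square$

*Proof of Theorem 2(a).* Haussler (1995) shows that, under any probability measure, an $\epsilon$-separated family of sets of VC dimension $D$ has at most $e(D+1)(2e/\epsilon)^D$ members. For halfspaces $D=n+1$. At $\epsilon=16k^{-1/(n+1)}$, which we may assume is below $1$, this bound is less than $k$. So two of the $k+1$ halfspaces of $h$ differ on mass at most $\epsilon$. Replace one by the other and add their weights. $\square$

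Each $\mathcal H_j$ has finite VC dimension (Baum and Haussler, 1989). Empirical payoffs therefore converge almost surely to expected payoffs, uniformly over $\mathcal H_j$.

*Proof of Theorem 1(a) and Proposition 1.* Fix $\sigma$ and put $V_j=\sup_{h\in\mathcal H_j}V(\sigma,h)$. A best fit in $\mathcal H_j$ has $G\le V_{j+1}-V_j+o(1)$ as the data grow.

For $j=k$, Theorem 2(a) and $|w|\le1$ bound this difference by $16k^{-1/(n+1)}$. Under Rotation, the differences average to $(V_{k+1}-V_1)/k\le1/k$. Greedy has $G\le1/k+o(1)$ by its stopping rule. Lemma 1 and bounded convergence give the upper bounds.

Against at most two offers with strict best replies, all three algorithms eventually play the rational reply. By Lemma 1, their premiums are nonnegative. $\square$

## B. The Cost of a Missing Hyperplane

Let $\mu$ be the law of $(x,t)$, where $x$ is standard Gaussian in $\mathbb R^d$ and $t$ is independent and uniform on $[-4,4]$. Let $(a_i)_{i\in I}$ be at most $k$ points of the unit ball, at mutual distances at least $\delta\in(0,1]$. Partition $I$ into $I_1,I_2,I_3$, and put
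$$F_g(x,t)=\sum_{i\in I_g}\mathbf 1[t\ge a_i\cdot x].$$

**Lemma 2.** *For any list $b_1,\dots,b_q\in\mathbb R^d$ with $q<|I|$, some $g\in\{1,2,3\}$ has the following property. Let*
$$D=F_g-\sum_j\beta_j\mathbf 1[t\ge b_j\cdot x]$$
*with arbitrary real $\beta_j$. Let $\mathcal S$ be a measurable set such that $|D(x,t)-D(x,t')|\le1/(2k^2)$ whenever $(x,t),(x,t')\in\mathcal S$. Then $\mu(\mathcal S^c)\ge\delta/40000$.*

*Proof.* **Step 1: Sorting the slopes.** Call $i$

- *vacant* if no $b_j$ is at distance less than $\delta/4$ from $a_i$;
- *matched* if it is not vacant and exactly one $b_j$, its partner, is at distance less than $\delta/2$;
- *crowded* otherwise.

Let the three counts be $n_0,n_1,n_2$. The open balls of radius $\delta/2$ are disjoint, so
$$n_1+2n_2\le q<n_0+n_1+n_2.$$
Hence $n_2<n_0$, and fewer than $2n_0$ of the $b_j$ are not partners. Call these $b_j$, together with the crowded $a_i$, *stray*. There are fewer than $3n_0$ strays. Choose $g$ so that $I_g$ contains at least $n_0/3>0$ vacant indices.

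Call the vacant and matched indices *units*, and put $f_i=\mathbf 1[i\in I_g]$. For a matched unit, write $(b_i,\beta_i)$ for its partner's slope and weight. For a vacant unit, set $(b_i,\beta_i)=(a_i,0)$. If a unit has $f_i=0$, move $a_i$ to $b_i$, which does not change $D$.

Each unit now has $\|a_i\|\le5/4$. Its $a_i$ is at distance at least $\delta/4$ from every stray and from both slopes of every other unit. Its contribution to $D$ is
$$\underbrace{(f_i-\beta_i)\mathbf 1[t\ge b_i\cdot x]}_{\text{step}}+\underbrace{f_i\big(\mathbf 1[t\ge a_i\cdot x]-\mathbf 1[t\ge b_i\cdot x]\big)}_{\text{wedge}}.$$
Put $e_i=|f_i-\beta_i|$ and $r_i=\|a_i-b_i\|$.

**Step 2: Choosing a height and a width.** Let $m(e)$ count the units with $e_i\ge e$. Choose $\bar e\in(0,1]$ to maximize $\sqrt e\,m(e)$, and put $m=m(\bar e)$. Since $m(1)\ge\max\{1,n_0/3\}$, we have $\bar e\ge k^{-2}$, and there are at most $9m$ strays. Also,
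$$\sum_i\min(e_i,\bar e)=\int_0^{\bar e}m(e)\,de\le\int_0^{\bar e}m\sqrt{\bar e/e}\,de=2m\bar e.\tag{B.1}$$

For $\rho>0$, set $\rho_i=\rho$ if $e_i\ge\bar e$, and $\rho_i=\min(r_i,\rho)$ otherwise. Put $\kappa=10^{-3}$. By continuity we can choose $\rho$ so that $\sum_i\rho_i=\kappa\delta$. Then $m\rho\le\kappa\delta$.

**Step 3: Detecting a jump.** Fix a unit $i$ and $0<s<\rho_i$. For random $x$, compare $D$ at the two points $t_\pm=a_i\cdot x\pm s$.

With probability at least $0.317$, unit $i$ itself contributes a difference of size at least $\bar e$. Indeed, if $e_i\ge\bar e$, the size is always $1$ or $e_i$. Otherwise $r_i>s$ and $f_i=1$. The size is then $1$ whenever $|(a_i-b_i)\cdot x|>r_i$, which has probability above $0.317$.

We next bound five bad events, using the Gaussian density estimate
$$\mathbb P(|z\cdot x-y_0|\le y)\le4y/\delta\qquad\text{for }\|z\|\ge\delta/4.\tag{B.2}$$

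1. *A stray hyperplane crosses $[t_-,t_+]$.* The probability is at most $9m\cdot4\rho/\delta\le36\kappa$.

2. *The other units' steps that cross $[t_-,t_+]$ have total size at least $\bar e/2$.* Truncating each size at $\bar e$ does not change this event. By (B.1) and (B.2), the truncated total has mean at most $8\kappa\bar e$. So the probability is at most $16\kappa$.

3. *Another unit's wedge takes different values at $t_-$ and $t_+$.* Consider unit $j$. If $r_j\ge\rho$, one of its two hyperplanes must cross the interval, which has probability at most $8\rho/\delta$.

   If $r_j<\rho$, put $X=(a_i-a_j)\cdot x$ and $Y=(b_j-a_j)\cdot x$. The wedge is nonzero at $t_\pm$ only if $|X\pm s|\le|Y|$. Write $Y=\lambda X+Y'$ with $Y'$ independent of $X$. Then $|\lambda|\le4r_j/\delta\le1/2$, $|\lambda|s\le r_j$ and $\mathbb E|Y'|\le r_j$. The condition therefore implies $|X\pm s|\le2(r_j+|Y'|)$. By (B.2), this has probability at most $16r_j/\delta$ for each sign.

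   In both cases the probability is at most $32\rho_j/\delta$. Summing over $j$ gives $32\kappa$.

4. *The interval of radius $\rho_i$ around $a_i\cdot x$ meets the corresponding interval of another unit $j$ with $\rho_j\ge\rho_i$.* The probability is at most $\sum_j8\rho_j/\delta=8\kappa$.

5. *$|a_i\cdot x|>3$.* The probability is below $0.017$, since $\|a_i\|\le5/4$.

Say that $(i,s)$ *succeeds* at $x$ if unit $i$ contributes at least $\bar e$ and no bad event occurs. This has probability at least $0.317-0.092-0.017>1/5$. On success,
$$|D(x,t_+)-D(x,t_-)|>\bar e/2\ge1/(2k^2),$$
so one of the two points lies outside $\mathcal S$.

**Step 4: Adding up.** Fix $x$. Because events 4 and 5 are excluded, the intervals of units with some successful $s$ are disjoint and lie in $[-4,4]$. The length of $\{t\in[-4,4]:(x,t)\notin\mathcal S\}$ is thus at least the sum, over units, of the length of the set of successful $s$. Integrating over $x$,
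$$\mu(\mathcal S^c)\ge\frac18\sum_i\frac{\rho_i}{5}=\frac{\delta}{40000}.\qquad\square$$

## C. Proof of Theorem 2(b)

If $k<200$, put equal mass on the points $(1,r,0,\dots,0)$, $r=0,\dots,k$, with alternating labels. These labels are realized by $k$ hyperplanes through the origin. Every rule in $\mathcal H_{k-1}$ errs on mass at least $1/(k+1)$, which suffices. Assume from now on that $k\ge200$.

### C.1. The Ensemble

Put $d=n-13$ and $\delta=k^{-1/d}$. Choose positive integers with
$$k=12N+J+J_1+J_2,\qquad J_1,J_2\in\{J,J+1\},\qquad 3\log_2k+5\le J\le3\log_2k+9.$$
To do so, reserve $3(\lceil3\log_2k\rceil+5)$ and divide the rest of $k$ by $12$, sharing the remainder evenly among $J,J_1,J_2$.

A maximal $\delta$-separated subset of the unit ball of $\mathbb R^d$ has at least $\delta^{-d}=k$ points, by comparison of volumes. Take $12N$ of them as the $a_i$. Split them into groups $I_1,I_2,I_3$ of size $4N$, and let $m_i\in\{1,\dots,4N\}$ be the rank of $i$ in its group.

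Write a point of $\mathbb R^n$ as $(\xi,z_1,z_2,z_3,y_0,y_1,y_2)$. Here $\xi=(x,t)\in\mathbb R^{d+1}$, and the other six components lie in $\mathbb R^2$. For $z=(z',z'')\in\mathbb R^2$, let $\Lambda_m(z)=z''-(m-\tfrac12)z'$.

The rule $h^*$ uses the following $k$ linear functions:

- $t-a_i\cdot x+\Lambda_{m_i}(z_g)$ for $i\in I_g$ and $g=1,2,3$, each with weight $1$;
- $\Lambda_j(y_0)$ for $1\le j\le J$, with weight $5^{-J-1}(5^j-5^{j-1})$;
- $\Lambda_j(y_l)$ for $l=1,2$ and $1\le j\le J_l$, with weight $-5^{-J-1}(q_j-q_{j-1})$, where $q_0=0$ and $q_j=2\cdot5^{j-1}$ for $j\ge1$.

Its constant term is $-6N+5^{-J-1}$.

### C.2. The Distribution

First draw a *frame*, consisting of the following independent variables:

- a shift $W$, uniform on $(-1/4,1/4)$;
- for each $g$ and $f\in\{0,\dots,4N\}$, a *reference point* $\xi_{g,f}$, uniform on a fixed ball on which $F_g=f$;
- a scale $\omega_c$ for each of the seven components, with $\log\omega_c$ uniform on $[-3T,-2T]$ for $\xi$ and on $[-T,0]$ for the others.

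The balls exist because $F_g$ takes every such value along a generic line of constant $x$. The parameter $T\ge1$ will be large.

A planar component is at *position* $r$ if it equals $(1,r+W)$. There $\Lambda_m\ge0$ exactly when $m\le r$.

For a *type* $g$, let $[\xi,r,s;j_0,j_1,j_2]$ denote the point with $z_g=0$, the other two $z$-components at positions $r$ and $s$, and each $y_l$ at position $j_l$. Its *nominal label* is the sign of
$$F_g(\xi)+r+s-6N+5^{-J-1}(5^{j_0}-q_{j_1}-q_{j_2}).$$

**Gauge points.** These have $\xi=\xi_{g,2N}$ and $r=s=2N$. Their last three positions and nominal labels are:

- $(j,j,j)$ for $0\le j\le J$, labelled $+$;
- $(j,j+1,0)$ for $0\le j<J_1$, labelled $-$;
- $(j,0,j+1)$ for $0\le j<J_2$, labelled $-$.

**Readings.** Let $K=\{N,\dots,3N\}$. Call $s\in K$ *admissible* for $\xi$ if $r=6N-F_g(\xi)-s$ lies in $[0,4N]$. The value $s=2N$ always is. The *reading* $(\xi,s)$ consists of the three points
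$$[\xi,r,s;0,0,0],\qquad[\xi,r,s;0,1,0],\qquad[\xi,r,s+1;0,J,0],$$
whose nominal labels are $+,-,+$.

Given the frame, draw the type $g$ uniformly. Then choose one of the following with equal probability:

- a uniform gauge point;
- a reading at a uniformly chosen reference point of type $g$;
- a reading at $\xi\sim\mu$.

For a reading, draw an admissible $s$ uniformly and then one of the three points uniformly. Finally, multiply each component $p_c$ by its scale $\omega_c$. Call the resulting law $\nu_T$.

### C.3. Separating the Components

Treat the constant as an eighth component, with $p_c=\omega_c=1$. At the scaled point, an affine function has value $\ell=\sum_c\omega_c\lambda_c\cdot p_c$. Call $\omega_c\|\lambda_c\|$ the *magnitude* of $c$.

In type $g$, *assign* $\ell$ to the component $c\ne z_g$ of largest magnitude, or to the constant if all these magnitudes vanish. Positive magnitudes are almost surely distinct. The *split version* of a rule replaces each $\mathbf 1[\ell\ge0]$ by $\mathbf 1[\lambda_c\cdot p_c\ge0]$, for the assigned $c$.

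**Lemma 3.** *The probability that this replacement changes an indicator tends to zero as $T\to\infty$, uniformly in $\ell$.*

*Proof.* Fix $R>1$. Except with probability at most $56(\log R)/T$, no two positive magnitudes are within a factor $R$. A change then requires
$$|\hat\lambda\cdot p_c|\le R^{-1}\sum_{c'}\|p_{c'}\|,\qquad\text{where }\hat\lambda=\lambda_c/\|\lambda_c\|,$$
for some $c\ne z_g$ with $\lambda_c\neq0$.

For fixed $g$ and $c$, the probability of this inequality does not depend on $T$ and is upper semicontinuous in $\hat\lambda$. It decreases to zero as $R\to\infty$, because $\hat\lambda\cdot p_c\ne0$ almost surely. By Dini's theorem, the convergence is uniform on the unit sphere. Let $T\to\infty$ and then $R\to\infty$. $\square$

The split version of $h^*$ gives the nominal label. Indeed, in type $g$ the functions in group $g$ are assigned to $\xi$. Those in the other groups are assigned to their $z$-components, since $e^{-T}>\sqrt2e^{-2T}$.

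**Lemma 4.** *For every $h\in\mathcal H_{k-1}$ and almost every frame, the split version of $h$ disagrees with the nominal label with conditional probability at least $e_0=10^{-8}\min(\delta,1/J)$.*

These lemmas imply the theorem. For large $T$, they give $\nu_T(h\ne h^*)\ge e_0/2$ for all $h\in\mathcal H_{k-1}$. Since this class has finite VC dimension, the empirical law $\nu$ of some finite sample has $\nu(h\ne h^*)\ge e_0/4$ for all such $h$. Finally, $e_0/4\ge c\,\varepsilon_{n,k}$.

### C.4. Proof of Lemma 4

Fix a frame without ties between positive magnitudes, and suppose that the error is below $e_0$.

A reading *passes* if all three of its points are classified correctly. In a given type, call $\xi$ *sound* if at most $N/20$ of its readings fail. Conditional on an unsound $\xi$, the error probability is at least $1/180$. Each type and sampling option has joint probability $1/9$, and each type has at most $3J+3$ gauge points. Hence, in every type:

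- all gauge points are classified correctly;
- at most $N/10$ reference points are unsound;
- the unsound $\xi$ have $\mu$-measure at most $1620e_0<\delta/40000$.

In a given type, the split score is additive:
$$A(\xi)+B(r)+C(s)+P(j_0)-Q_1(j_1)-Q_2(j_2).$$
Move constants into $P$ so that $Q_1(0)=Q_2(0)=0$ and $A(\xi_{g,2N})+B(2N)+C(2N)=0$.

**Step 1: The gauge.** The gauge points give
$$P(j)>Q_1(j)+Q_2(j)\quad(j\le J),\qquad Q_l(j+1)\ge P(j)\quad(j<J_l).$$
By induction, $P$, $Q_1$ and $Q_2$ are strictly increasing, and $P(j+1)>2P(j)>0$. Put $\eta=Q_1(1)>0$. Then
$$Q_1(J)\ge P(J-1)\ge2^{J-2}P(1)>2^{J-2}\eta.\tag{C.1}$$

An indicator assigned to $y_l$ changes value at most once as the position increases. So in type $1$, at least $J+J_1+J_2$ of the affine functions of $h$ are assigned to $y$-components. For each of them, a $y$-magnitude exceeds the $\xi$-magnitude, and this comparison does not depend on the type. Consequently, **at most $12N-1$ functions are ever assigned to $\xi$, over all three types together.**

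**Step 2: Linearity of a ruler.** Fix any type $g$, and call $F_g(\xi)$ the *level* of $\xi$. A passing reading satisfies
$$0<A(\xi)+B(r)+C(s)+P(0)\le\eta,\qquad C(s+1)-C(s)>Q_1(J)-\eta.\tag{C.2}$$

Let $\xi,\xi'$ be sound, with levels $f$ and $f+\Delta$, where $0\le\Delta\le N$. The readings $(\xi',s)$ and $(\xi,s+\Delta)$ use the same $r$. Both are admissible for
$$s\in[N,3N-\Delta]\cap[2N-f-\Delta,\,6N-f-\Delta].$$
This range contains at least $N+1$ integers. It equals $[N,3N-\Delta]$ if both levels lie in $K$. Both readings pass for all but at most $N/10$ of these $s$, and then
$$\big|A(\xi')-A(\xi)-\big(C(s+\Delta)-C(s)\big)\big|\le\eta.\tag{C.3}$$

For $1\le\Delta\le N$, there are at least $N+1$ pairs of levels in $K$ at distance $\Delta$. At most $N/5$ of them involve an unsound reference point. Choose a sound pair and let $\psi(\Delta)$ be its increment in $A$. Put $\psi(0)=0$. By (C.3),
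$$|C(s+\Delta)-C(s)-\psi(\Delta)|\le\eta\tag{C.4}$$
for all but at most $N/10$ integers $s\in[N,3N-\Delta]$.

For $1\le\Delta<N$, we can find $s$ such that (C.4) holds at $(s,\Delta)$, $(s+\Delta,1)$ and $(s,\Delta+1)$. There are at least $N+1$ candidates and at most $3N/10$ exclusions. Thus $|\psi(\Delta+1)-\psi(\Delta)-\psi(1)|\le3\eta$. With $\gamma=\psi(1)$, it follows that
$$|\psi(\Delta)-\gamma\Delta|\le3(N-1)\eta\qquad(0\le\Delta\le N).$$

**Step 3: Recovering the values.** Take sound $\xi,\xi'$ with levels $f$ and $f+\Delta$, where $0\le\Delta\le N$. Some $s$ satisfies both (C.3) and (C.4), so
$$|A(\xi')-A(\xi)-\gamma\Delta|\le3N\eta.$$
Any two sound points are joined by at most five such links, since sound reference points let us advance by between $0.9N$ and $N$ levels at a time. Hence, for all sound $\xi,\xi'$,
$$\big|A(\xi')-A(\xi)-\gamma\big(F_g(\xi')-F_g(\xi)\big)\big|\le15N\eta.$$

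To bound $\gamma$, take a sound reference point with level in $K$. Choose an $s$ at which its reading passes and (C.4) holds with $\Delta=1$. By (C.1) and (C.2),
$$\gamma\ge Q_1(J)-2\eta\ge2^{J-3}\eta.$$
On the sound points, therefore, $F_g-A/\gamma$ varies by at most
$$15N\,2^{3-J}\le10k\,2^{-J}\le\frac1{2k^2}.\tag{C.5}$$

**Step 4: The contradiction.** Consider the at most $12N-1$ functions ever assigned to $\xi$. Those with no $t$-term have split indicators that depend only on $x$. Each of the others has split indicator $\mathbf 1[t\ge b_j\cdot x]$ or its complement, outside a $\mu$-null set. The slope $b_j$ does not depend on the type.

Apply Lemma 2 to this list of slopes, and work in the type $g$ that it supplies. Outside the null set,
$$A/\gamma=\sum_j\beta_j\mathbf 1[t\ge b_j\cdot x]+(\text{a function of }x),$$
where $\beta_j=0$ for functions not assigned to $\xi$ in this type. By (C.5), the sound points outside the null set satisfy the hypothesis on $\mathcal S$. So the unsound points have $\mu$-measure at least $\delta/40000$. This contradicts the bound at the start of the proof. $\square$
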